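# Screening the varying coefficient Cox model when the exposure is independent and unobserved: statistical and computational thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening methods for the varying coefficient Cox model smooth over a recorded exposure. We study coefficient functions that are merely measurable, so that the exposure may as well be unrecorded. We assume bounded covariates with unknown dependence, coefficients with bounded $\ell_1$ norm, an exposure independent of the covariates, and independent censoring. The strength of a covariate is its mean squared coefficient times a measure of its conditional spread, which vanishes for binary covariates. For $p\ge n^2$ and $\log p=o(n)$, the minimax threshold for sure screening has order $\varepsilon\asymp(\log p/n)^{1/2}$, whatever the length of follow-up. A rank-based polynomial-time algorithm attains it when follow-up is unlimited and the censoring hazard stays below every failure hazard. Under heavier censoring the algorithm attains $\varepsilon^{\kappa-o(1)}$, where $\kappa<1$ is a ratio of elliptic integrals. Under finite follow-up it attains $\varepsilon^{c/\log\log(1/\varepsilon)}$. If noisy sparse parity is hard, no polynomial-time rule improves $\kappa$ or the order of the last exponent.

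**AMS 2000 subject classifications:** 62N01, 62C20, 68Q17.

**Keywords and phrases:** Computational lower bound, Cox model, Minimax threshold, Non-marginal screening, Varying coefficient.

## 1. INTRODUCTION

The varying coefficient Cox model [7] lets the effects of covariates $Z\in R^p$ on a failure time depend on an exposure $V$:

$$\lambda(t\mid Z,V)=\lambda_0(t)e^{\eta},\qquad \eta=\beta_0(V)+\beta(V)^TZ. \tag{1}$$

When $p$ far exceeds the sample size $n$, the first task is to find a short list containing the important covariates. Sure independence screening [8] does this with marginal statistics. It has been extended to varying coefficients [9, 14] and to censored responses [10, 18].

Marginal statistics can miss covariates that matter only jointly. Yang et al. [24] therefore proposed a joint method based on splines, and Qu and Sun [17] one based on kernels. Qu and Sun give every subject its own coefficient vector and rank the covariates by estimates of

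$$\theta_j=E\{\beta_j(V)^2\},$$

so that an effect averaging to zero is not lost. Their sure screening theorem concerns the global optimizer of a sparsity-constrained local partial likelihood. It needs twice differentiable active coefficients that stay away from zero. They leave open the choice of bandwidth and the extension to transformation models.

Both methods require that the right exposure has been measured and that the effects vary smoothly with it. The target $\theta_j$ requires neither. For linear models, unmeasured effect modifiers can be detected through conditional variances [13, 15]. The closest theory is that of Hermann and Holzmann [11]. They show that three support points per covariate identify the second moments of random coefficients, and they prove selection consistency when $p$ is much smaller than $n$. These arguments do not transfer to (1), because the time scale on which the model is linear is unknown and the response is censored.

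In this article we find the thresholds for screening in (1) without smoothness. We assume bounded covariates, a linear predictor bounded by $B$ through an $\ell_1$ constraint, an exposure independent of $Z$, and independent censoring. The dependence among the covariates is unknown. On the cumulative baseline hazard scale, let $\tau$ be the length of follow-up and let $\gamma$ bound the censoring hazard. Put $\varepsilon=4(\log p/n)^{1/2}$, with $p\ge n^2$ and $\varepsilon\to0$. The smallest strength (defined in Section 3) at which covariates can be surely retained is as follows.

| Censoring | All rules | Polynomial-time rules |
|---|---|---|
| (a) $\tau=\infty$, $\gamma<e^{-B}$ | $\asymp\varepsilon$ | $\asymp\varepsilon$ |
| (b) $\tau=\infty$, $\gamma>e^{-B}$ | $\asymp\varepsilon$ | $\varepsilon^{\kappa+o(1)}$, with $\kappa$ in (5) |
| (c) $\tau<\infty$ | $\asymp\varepsilon$ | $\varepsilon^{\Theta(1/\log\log(1/\varepsilon))}$ |

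The polynomial-time lower bounds in (b) and (c) assume the hardness of noisy sparse parity. All other bounds need no complexity assumption. Thus censoring does not change the statistical rate, but it determines the computational one. A single algorithm attains the whole last column, with no bandwidth and no estimate of the baseline hazard or the censoring law. To our knowledge these thresholds are new.

Several tools are borrowed. Our weights are balancing weights in the sense of [12, 25]. The greedy step resembles barycentric spanners [3] and thrifty polytopes [4], and its analysis adapts Alon's rank argument [2]. The approximation in case (b) follows Walsh [22], and hard instances are obtained by duality as in [16]. Reductions entered high-dimensional statistics with [5]; recent computational barriers for missing data and sparse regression appear in [21, 23].

Section 2 describes the method and Section 3 states the thresholds. Sections 4 and 5 cover implementation and examples, and Section 6 concludes. Proofs are in the Appendix.

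## 2. SCREENING WITHOUT THE EXPOSURE

### 2.1 Screening method

Let $T$ and $C$ be the failure and censoring times, $X=\min(T,C)$ and $\Delta=I(T\le C)$. We observe $n$ independent copies of $(X,\Delta,Z)$, and we put $Z_{i0}=1$. Throughout, $p\ge n^2$, $\log p=o(n)$ and $L=\log(1/\varepsilon)$.

If $V$ is independent of $Z$, then $E(\eta^2\mid Z)$ is a quadratic polynomial whose coefficient of $Z_j^2$ is $\theta_j$. To isolate this coefficient, let $(a_{1j},\dots,a_{nj})\in[-1,1]^n$ maximize $\hat\Gamma_j=n^{-1}\sum_i a_{ij}Z_{ij}^2$ subject to

$$\Big|\frac1n\sum_i a_{ij}Z_{ik}Z_{il}\Big|\le\varepsilon\qquad\text{for } 0\le k\le l\le p,\ (k,l)\ne(j,j). \tag{2}$$

Let $\mathcal I$ consist of the sets formed by the first $m$ or the last $m$ observed failures, for $m\ge0$. The profile of covariate $j$ is the vector $F_j$ with entries

$$F_{jI}=\frac{n^{-1}\sum_{i\in I}a_{ij}}{(|I|/n+\varepsilon^2)^{1/2}},\qquad I\in\mathcal I.$$

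If $\lambda_0$ and the censoring law were known, we could choose scores $u$ so that $F_j^Tu$ estimates $\hat\Gamma_j\theta_j$. Since they are unknown, we search over all scores.

### 2.2 Repeated greedy algorithm

For $J\subset\{1,\dots,p\}$, define

$$Q(j\mid J)=\max\{F_j^Tu:\ \|u\|_1\le1/\varepsilon,\ |F_l^Tu|\le1\text{ for all }l\in J\}.$$

This is the largest association that covariate $j$ can show under scores for which the covariates in $J$ look like noise.

**Algorithm 1.**

- Step 1. Compute the weights (2) and the profiles. Set $\hat M=\emptyset$.
- Step 2. Repeat the following round $r$ times.
  - Step 2a. Set $J=\emptyset$.
  - Step 2b. Add to $J$ a maximizer of $Q(j\mid J)$ over $j\notin\hat M\cup J$. Repeat until $|J|=N$.
  - Step 2c. Add the elements of $J$ to $\hat M$.
- Step 3. Return $\hat M$, which has $rN$ elements.

Only the order of the failures is used, so in the analysis we may take $\lambda_0\equiv1$. Let $\mathcal E$ be the family of events

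$$E_t^-=\{\Delta=1,\ X\le t\},\qquad E_t^+=\{\Delta=1,\ X>t\},\qquad t\ge0.$$

Write $P_\eta(E)$ for the probability of $E$ given the linear predictor, and $\bar\pi(E)=\sup_{|\eta|\le B}P_\eta(E)$. For a signed measure $\mu$ on $\mathcal E$, possibly of infinite total variation, put

$$\|\mu\|=\int\bar\pi^{1/2}\,d|\mu|,\qquad g_\mu(\eta)=\int P_\eta(E)\,\mu(dE).$$

We write $\lesssim$ for inequality up to a constant depending only on fixed parameters, and $A$ for a generic large constant.

**Proposition 2.1.** *Assume (C1) and (C3) below. Fix $\zeta>0$ and let $N\ge\varepsilon^{-\zeta}$. Run Algorithm 1 with any weights $a_{ij}\in[-1,1]$ that depend only on $Z_1,\dots,Z_n$. For large $n$, the following holds with probability at least $1-1/p$. For every $\mu$ with $\|\mu\|<\infty$ and every $j\notin\hat M$,*

$$|\xi_j|\lesssim|\xi|_{(r+1)}+\varepsilon\|\mu\|,\qquad\text{where }\ \xi_l=\frac1n\sum_i a_{il}\,g_\mu(\eta_i), \tag{3}$$

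*and $|\xi|_{(r+1)}$ is the $(r+1)$th largest of the $|\xi_l|$.*

Thus one list serves every choice of scores that makes $\xi$ nearly sparse. The correct scores never have to be identified.

## 3. SURE SCREENING THRESHOLDS

Fix $B>0$, $\gamma\ge0$ and $\tau\in(0,\infty]$. Let $\mathcal P$ be the class of models (1) satisfying the following conditions.

**(C1)** $\max_j|Z_j|\le1$. The functions $\beta_j$ are measurable, and $\sum_{j=0}^p|\beta_j(v)|\le B$ for all $v$.

**(C2)** The exposure $V$, which may take values in any measurable space, is independent of $Z$.

**(C3)** $\Lambda_0(t)=\int_0^t\lambda_0$ is finite, strictly increasing and unbounded. The time $C$ is independent of $(T,Z,V)$. Moreover $\Lambda_0(C)=\min(C',\tau)$, where $C'\le\infty$ has hazard rate at most $\gamma$.

Let $s$ be the number of $j\ge1$ with $\theta_j>0$. Let $a_j^*(Z)$ be the residual of $Z_j^2$ from its least squares regression on $(1,Z_j)$, computed conditionally on the other covariates $Z_{-j}$. Put

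$$\Gamma_j=E\{a_j^*(Z)^2\}. \tag{4}$$

We call $\Gamma_j\theta_j$ the *strength* of covariate $j$. A rule is *$\rho_n$-sure* if it returns at most $n$ indices and

$$\inf_{P\in\mathcal P}P\big(\{j:\Gamma_j\theta_j\ge\rho_n\}\subset\hat M\big)\to1.$$

No lower bound is imposed on the remaining nonzero coefficients.

**Theorem 3.1.** *There are constants $0<c_1<c_2$, depending on $(B,\gamma,\tau)$, with the following properties. Some rule that does not use $V$ is $c_2\varepsilon$-sure. No rule is $c_1\varepsilon$-sure, even if $V$ is recorded and $s=1$.*

The rule in Theorem 3.1 is not claimed to be efficient. To describe efficient rules, put $w_\pm=e^{\pm B}$ and $\alpha=(\gamma-w_-)/2$. When $\alpha>0$, define

$$\kappa=\frac{\int_\alpha^{w_-+\alpha}\Upsilon(t)\,dt}{\int_0^{w_-+\alpha}\Upsilon(t)\,dt}\in(0,1),\qquad \Upsilon(t)=\big[\{(w_-+\alpha)^2-t^2\}\{(w_++\alpha)^2-t^2\}\big]^{-1/2}. \tag{5}$$

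**Theorem 3.2.** *Assume (C1)–(C3), and fix $\zeta,\delta>0$. Let $r\ge\min(s,1/\varepsilon)$ and $N\ge\varepsilon^{-\zeta}$. With probability $1-O(1/p)$, uniformly over such models, Algorithm 1 retains every $j$ with $\Gamma_j\theta_j\ge\rho_n$, where*

*(a) $\rho_n=c_3\varepsilon$ if $\tau=\infty$ and $\gamma<w_-$;*

*(b) $\rho_n=\varepsilon^{\kappa-\delta}$ if $\tau=\infty$ and $\gamma>w_-$;*

*(c) $\rho_n=\exp(-c_4L/\log L)$ if $\tau<\infty$.*

*The constants $c_3,c_4>0$ depend only on $(B,\gamma,\tau,\zeta)$.*

In the *noisy $\ell$-parity problem* one receives independent pairs $(x,y)$, with $x$ uniform on $\{\pm1\}^m$. Under the null, $y$ is an independent uniform sign. Under the alternative, $y=e\prod_{l\in S}x_l$, where $S$ is an unknown set of size $\ell$ and $e$ is an independent sign with $P(e=1)=3/4$. The best known algorithms take time $m^{\Omega(\ell)}$; see [20]. We use the following standard conjecture.

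**(SP)** For every $A$ there is $\ell\ge3$ such that no randomized, possibly nonuniform, algorithm with running time $O(m^A)$ distinguishes the null from every alternative with constant advantage for infinitely many $m$.

As usual, we ignore the rounding of real numbers when counting operations.

**Theorem 3.3.** *Assume (SP) and fix $\delta>0$. No rule with running time polynomial in $p$ is $\rho_n$-sure, where*

*(b) $\rho_n=\varepsilon^{\kappa+\delta}$ if $\tau=\infty$ and $\gamma>w_-$;*

*(c) $\rho_n=\exp(-c_5L/\log L)$ if $\tau<\infty$, for some $c_5=c_5(B,\tau)$.*

*This remains true if the rule is given $V$, $\lambda_0$ and the censoring law, and if $s$ is bounded by a constant depending on the exponent of its running time.*

**Remark 3.1.** The barrier in Theorem 3.3 comes from unknown dependence among the covariates. If the functions $a_j^*$ can be evaluated, then Algorithm 1 with weights $a_j^*(Z_i)/4$ attains order $\varepsilon$ for every $(\gamma,\tau)$, as the proof of Theorem 3.1 shows. The hard instances contain binary active covariates, which the rule is not required to retain.

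**Remark 3.2.** Our conditions are not nested with those of [17], which allow unbounded covariates, dependence between $V$ and $Z$, and covariate-dependent censoring. Theorem 3.2 is stable under small violations of (C2). Without (C2), it holds with $\rho_n$ increased by a constant times the total variation distance between $P_{Z,V}$ and $P_Z\otimes P_V$. Indeed, (C2) enters only through (7) below, and the additional error there has at most this order.

**Remark 3.3.** Theorem 3.2(a) also holds, for the same algorithm, in uncensored transformation models $H(T)=-\eta+e$ under (C1) and (C2). Here $H$ is an unknown increasing bijection onto $R$, and $e$ is logistic or normal. Proposition 2.1 needs only that $P_\eta(E)$ be bounded and holomorphic in a strip, which is true in these models. In Lemma A.2(a), use the score $\{H(T)-Ee\}^2-\mathrm{Var}(e)$.

## 4. IMPLEMENTATION ISSUES

The choice $r=\lceil1/\varepsilon\rceil$ and $N=\lceil\varepsilon^{-1/2}\rceil$ depends only on $(n,p)$, and gives $|\hat M|\le n^{3/4}$ for large $n$. If $s$ is known, a list of size $s\lceil\varepsilon^{-\zeta}\rceil$ suffices for any fixed $\zeta>0$.

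Step 1 solves $p$ linear programs with $n$ variables and $O(p^2)$ constraints. Step 2 solves at most $rNp$ linear programs of size polynomial in $n$ and $N$. The total cost is polynomial but large, and we make no claim about finite-sample performance.

## 5. EXAMPLES

**Example 1.** If $Z_j$ has conditional density at least $c_0$ on $[-1,1]$ given $Z_{-j}$, then $\Gamma_j\ge8c_0/45$. If it is a genotype taking each of $-1,0,1$ with conditional probability at least $c_0$, then $\Gamma_j\ge2c_0/3$. An effect of constant size, such as a multiple of $\sin(2\pi Kv)$ with uniform $V$, is then retained whenever $\log p=o(n)$. This holds in all three regimes and for every integer frequency $K\ge1$.

For binary $Z_j$ we have $\Gamma_j=0$, and some such exclusion is needed. If $Z_j=\pm1$ and its coefficient has an independent uniform sign, then its effect cannot be told apart from $\beta_0(V)$ when $V$ is unrecorded.

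**Example 2.** Let $B\to\infty$ with $\gamma/w_->1$ fixed. Then (5) tends to

$$\frac2\pi\arccos\frac{\gamma-w_-}{\gamma+w_-}.$$

When the censoring hazard is three times the smallest failure hazard, this limit is $2/3$.

## 6. CONCLUSION

Under (C1)–(C3), covariates with nondegenerate conditional spread can be screened at strength $(\log p/n)^{1/2}$ without smoothness and without the exposure. Under (SP), polynomial time loses a power of this rate once the censoring hazard can exceed the smallest failure hazard. With finite follow-up it loses every polynomial rate. We have not determined the constant in the exponent of case (c), nor the thresholds under covariate-dependent censoring.

## APPENDIX A. PROOFS

Take $\lambda_0\equiv1$. Write $w=e^\eta$, $k_t(\eta)=we^{-wt}$ and $G(t)=P(C'>t)$. Then $G(t)\ge e^{-\gamma t}$ and $|G'|\le\gamma G$. A failure is observed at time $t<\tau$ with density $G(t)k_t(\eta)$. Let $\tilde Z=(1,Z^T)^T$, and let $b=(\beta_0(V),\dots,\beta_p(V))^T$, so that $\eta=b^T\tilde Z$.

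We use standard concentration and contraction inequalities [6]. We also use Bernstein's approximation theorem [19, Theorem 8.2]: a function that is holomorphic and bounded by $M$ on a fixed complex neighbourhood of an interval is approximated on the interval within $O(Me^{-cK})$ by a polynomial of degree $K$.

### A.1 The greedy algorithm

For $E\in\mathcal E$, let $I(E)=\{i:(X_i,\Delta_i)\in E\}$. These sets make up $\mathcal I$ almost surely. Put $\hat\pi(E)=|I(E)|/n$ and $\pi(E)=n^{-1}\sum_iP_{\eta_i}(E)$.

**Lemma A.1.** *With probability at least $1-1/p$, for all $j$ and all $E\in\mathcal E$, we have $\hat\pi(E)+\varepsilon^2\asymp\pi(E)+\varepsilon^2$ and*

$$\Big|\frac1n\sum_{i\in I(E)}a_{ij}-\frac1n\sum_ia_{ij}P_{\eta_i}(E)\Big|\lesssim\varepsilon\{\pi(E)+\varepsilon^2\}^{1/2}.$$

*Proof.* Condition on all $(Z_i,V_i)$. For fixed $E$ and fixed weights in $[0,1]$, Bernstein's inequality bounds the deviation by $\varepsilon\pi(E)^{1/2}+\varepsilon^2$, except with probability $2p^{-8}$.

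The functions $t\mapsto\pi(E_t^\pm)$ are continuous and monotone. Hence there are $2n+4$ events such that every $E$ lies between two of them whose $\pi$-values differ by at most $1/n\le\varepsilon^2$. Apply the bound to these events with the weights $a_{ij}^+$, $a_{ij}^-$ and $1$, and extend it to all $E$ by monotonicity. The weights $1$ give the first claim. □

**Proof of Proposition 2.1.** We work on the event of Lemma A.1.

*Step 1: the profiles have low approximate rank.* On the strip $|\mathrm{Im}\,\eta|\le\pi/3$ we have $\int_0^\infty|k_t(\eta)|\,dt\le2$. So each $P_\eta(E)$ is holomorphic and bounded by $2$ there. It is therefore within $\varepsilon^2$, on $[-B,B]$, of a polynomial $q_E$ of degree less than $d=\lceil AL\rceil$.

For each $I\in\mathcal I$ choose $E$ with $I(E)=I$, and put

$$\bar F_{jI}=\frac{n^{-1}\sum_ia_{ij}q_E(\eta_i)}{(|I|/n+\varepsilon^2)^{1/2}}.$$

The vector $\bar F_j$ is a linear function, the same for all $j$, of the $d$ numbers $n^{-1}\sum_ia_{ij}\eta_i^l$ with $l<d$. So the $\bar F_j$ span a space of dimension at most $d$. By Lemma A.1, $\|F_j-\bar F_j\|_\infty\le A_0\varepsilon$ for a constant $A_0\ge1$.

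*Step 2: every round ends with a bounded value.* Suppose a round selects $j_1,\dots,j_N$, with optimal values $Q_1\ge\dots\ge Q_N$ and optimizers $u_1,\dots,u_N$. We claim that $Q_N\lesssim1$, and we may assume $Q_N\ge3A_0$.

Define
$$\Xi_{ml}=\bar F_{j_l}^Tu_m\big/\bar F_{j_m}^Tu_m.$$
This matrix has unit diagonal and rank at most $d$. Replacing $F_j$ by $\bar F_j$ changes each inner product by at most $A_0$.

For $l<m$, the constraints give $|F_{j_l}^Tu_m|\le1$, so $|\Xi_{ml}|\le3A_0/Q_N$. For $l>m$, the index $j_l$ was a candidate at step $m$. Hence $|F_{j_l}^Tu_m|\le Q_m$ and $|\Xi_{ml}|\le2$.

For an integer $q\ge1$, the entrywise $q$th power of $\Xi$ has rank at most
$$n_q=\binom{d+q-1}{q}\le\{e(1+d/q)\}^q.$$
Take $q=\lceil\delta_0d\rceil$, with $\delta_0>0$ so small that $N_0=2n_q^2\le\varepsilon^{-\zeta}$ for large $n$.

Consider the symmetric matrix with entries $(\Xi_{ml}\Xi_{lm})^q$, for $m,l\le N_0$. It has rank at most $n_q^2$ and unit diagonal. Its other entries are at most $z^q$ in absolute value, where $z=6A_0/Q_N$. The squared trace of a symmetric matrix is at most its rank times its squared Frobenius norm. Therefore
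$$N_0\le n_q^2(1+N_0z^{2q}),$$
which gives $N_0z^{2q}\ge1$. Consequently $Q_N\le24A_0(1+1/\delta_0)$.

*Step 3: one round contains only small coordinates.* Let $\mu'$ be the restriction of $\mu$ to $\{\bar\pi\ge\varepsilon^2\}$. Then $|g_\mu-g_{\mu'}|\le\varepsilon\|\mu\|$ on $[-B,B]$. Define
$$u_I=(|I|/n+\varepsilon^2)^{1/2}\,\mu'\{E:I(E)=I\}.$$
Lemma A.1 gives $\|u\|_1\lesssim\|\mu\|$, and $|F_l^Tu-\xi_l|\lesssim\varepsilon\|\mu\|$ for all $l$.

Let $j\notin\hat M$. We may assume $|\xi_j|>|\xi|_{(r+1)}$. At most $r-1$ other indices have this property, so some round selects none of them. The vectors
$$\pm u\big/\big(|\xi|_{(r+1)}+A\varepsilon\|\mu\|\big)$$
are feasible at the last step of that round, and $j$ was a candidate at that step. Hence $|F_j^Tu|\le Q_N(|\xi|_{(r+1)}+A\varepsilon\|\mu\|)$, which proves (3). □

### A.2 Upper bounds

Define
$$\omega=\inf_\mu\Big\{\sup_{|\eta|\le B}|g_\mu(\eta)-\eta^2|+\varepsilon\|\mu\|\Big\}.$$

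We need a conformal map. For $\alpha>0$, let $\Omega=\{\mathrm{Re}\,w>-\alpha\}\setminus[w_-,w_+]$. This doubly connected domain has a conformal map $\Phi$ onto an annulus $1<|z|<R$, with the segment corresponding to $|z|=1$ [1]. By symmetry we may take $\Phi(\bar w)=\overline{\Phi(w)}$ and $\Phi>0$ on $(-\alpha,w_-)$.

The function $U=\log|\Phi|/\log R$ is bounded and harmonic. It equals $0$ on the segment and $1$ on the vertical line. Checking boundary values gives

$$U(w)=1-\mathrm{Re}\int_0^{w+\alpha}\Upsilon(t)\,dt\Big/\int_0^{w_-+\alpha}\Upsilon(t)\,dt.$$

So $U$ decreases on $(-\alpha,w_-)$, and $U(0)=\kappa$. Its values there depend continuously on $\alpha$ and on the endpoints of the segment.

**Lemma A.2.** *In cases (a), (b) and (c), respectively, $\omega\lesssim\varepsilon$, $\omega\lesssim\varepsilon^{\kappa'}$ for every $\kappa'<\kappa$, and $\omega\le\exp(-cL/\log L)$ for some $c>0$ and large $n$.*

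*Proof.* First let $\tau=\infty$. For a locally absolutely continuous $\psi$ on $(0,\infty)$, put $\phi=\psi/G$. Then

$$\Delta\phi(X)=\phi(1)1_{E_0^+}-\int_0^1\phi'(t)1_{E_t^-}\,dt+\int_1^\infty\phi'(t)1_{E_t^+}\,dt.$$

This identity defines a measure $\mu$. Since $\bar\pi(E_t^-)\le w_+t$ and $\bar\pi(E_t^+)\le G(t)e^{-w_-t}$, we obtain

$$g_\mu(\eta)=w\int_0^\infty\psi(t)e^{-wt}dt,\qquad \|\mu\|\lesssim|\psi(1)|+\int_0^\infty(t\wedge1)^{1/2}e^{\alpha t}(|\psi|+|\psi'|)\,dt, \tag{6}$$

whenever the last integral is finite.

(a) Let $e_0$ and $v_0$ be the mean and variance of the logarithm of a standard exponential variable. The choice $\psi(t)=(\log t-e_0)^2-v_0$ gives $g_\mu(\eta)=\eta^2$. Since $\alpha<0$, the norm $\|\mu\|$ is bounded.

(b) Build $\Phi$ and $U$ from a number $\alpha'>\alpha$ close enough to $\alpha$ that $U(0)>\kappa'$. Put
$$f(w)=(w+\alpha'+1)^3\log^2(w)/w.$$
The set $\{U<U(0)\}$ avoids the nonpositive real axis. So $f\circ\Phi^{-1}$ is holomorphic on $1<|z|<R^{U(0)}$. It extends continuously to $|z|=1$, where it takes equal values at $z$ and $1/z$. Its Laurent series therefore has the form
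$$f=\sum_{m\ge0}f_m(\Phi^m+\Phi^{-m}),\qquad|f_m|\lesssim R^{-\kappa'm}.$$

Each $\Phi^m+\Phi^{-m}$ has the same limit on both sides of the segment, so it is holomorphic on the whole half-plane. The partial sum $f^{[K]}$ over $m\le K$ is within $O(R^{-\kappa'K})$ of $f$ on the segment. It is $O(R^{(1-\kappa')K})$ on the half-plane.

By the Laplace inversion formula, $f^{[K]}(w)/(w+\alpha'+1)^3$ is the transform of a function $\psi$ with
$$|\psi(t)|+|\psi'(t)|\lesssim R^{(1-\kappa')K}e^{-\alpha't}.$$
Now use (6), with $K$ chosen so that $R^{-K}\asymp\varepsilon$.

(c) For $t\le\tau$,
$$1_{E_t^-}/G(X)=1_{E_t^-}/G(t)-\int_0^t(1/G)'(t')1_{E_{t'}^-}\,dt'.$$
So $1-e^{-wt}=g_\mu(\eta)$ for some $\mu$ with $\|\mu\|\le2e^{\gamma\tau}$.

Put $z=(K/\tau)(1-e^{-w\tau/K})$. As $K\to\infty$, the inverse function $w(z)$ tends to $z$ locally uniformly. Hence $\log^2\{w(z)\}/z$ is holomorphic and uniformly bounded on a fixed neighbourhood of $[w_-/2,w_+]$ for large $K$.

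By Bernstein's theorem, $\eta^2$ is within $O(e^{-cK})$ of a polynomial in $z$ of degree $K$ with no constant term. This polynomial is bounded on the interval, so its coefficients are at most $A^K$. Expanding it gives
$$\sum_{m=1}^Kf_m(1-e^{-wm\tau/K}),\qquad\sum_m|f_m|\le(AK)^K.$$
Thus $\omega\lesssim e^{-cK}+\varepsilon(AK)^K$. Take $K=\lfloor L/(2\log L)\rfloor$. □

**Proof of Theorem 3.2.** Given $Z_{-j}$, the residual $a_j^*$ either vanishes almost surely or is the monic orthogonal polynomial of degree two in $Z_j$. In the latter case both roots lie in $[-1,1]$. So $|a_j^*|\le4$.

The residual is orthogonal to every monomial in (2), and $E(a_j^*Z_j^2)=\Gamma_j$. By Hoeffding's inequality, with probability $1-O(1/p)$, the weights $a_j^*(Z_i)/4$ are feasible and $\hat\Gamma_j\ge\Gamma_j/4-\varepsilon$ for every $j$. Also $0\le\hat\Gamma_j\le1$.

By (C2), $E(\eta^2\mid Z)=\sum_{k,l}E(b_kb_l)Z_kZ_l$, and $\sum_{k,l}|E(b_kb_l)|\le B^2$. Apply Hoeffding's inequality conditionally on the covariates, and then (2). With probability $1-O(1/p)$,

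$$\max_j\Big|\frac1n\sum_ia_{ij}\eta_i^2-\hat\Gamma_j\theta_j\Big|\lesssim\varepsilon. \tag{7}$$

For a nearly optimal $\mu$ it follows that $\xi_j=\hat\Gamma_j\theta_j+O(\omega+\varepsilon)$.

Since $\sum_j\theta_j\le B^2$ and $r\ge\min(s,1/\varepsilon)$, the $(r+1)$th largest $\theta_j$ is at most $B^2\varepsilon$. Proposition 2.1 now gives $\Gamma_j\theta_j\lesssim\omega+\varepsilon$ for every $j\notin\hat M$. Lemma A.2 completes the proof. □

**Proof of the upper bound in Theorem 3.1.** Let $t_0=\min(\tau,w_-/4)$. We have $k_t''=k_t(1-3tw+t^2w^2)$. So there are positive constants with $c_-\le k_t''(\eta)\le c_+$ for $t\le t_0$ and $|\eta|\le B$.

Fix a deterministic $b$ with $\|b\|_1\le B$. Conditionally on $Z_{-j}$, interpolate $k_t(b^T\tilde Z)$ linearly in $Z_j$ at the two roots of $a_j^*$. The interpolant is orthogonal to $a_j^*$. The remainder is $a_j^*b_j^2k_t''/2$, with $k_t''$ evaluated at a point of $[-B,B]$. Hence

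$$c_-\Gamma_jb_j^2/2\le E\{a_j^*(Z)k_t(b^T\tilde Z)\}\le c_+b_j^2/2.$$

With probability $1-O(1/p)$, the corresponding sample means deviate by $O(\varepsilon)$, uniformly in $j$, $b$ and $t$. To see this, fix $j$ and $t$. Symmetrization and contraction bound the expected supremum over $b$ by a constant times $B\,E\|n^{-1}\sum_i\sigma_i\tilde Z_i\|_\infty+n^{-1/2}\lesssim\varepsilon$, where the $\sigma_i$ are uniform signs. Then use the bounded differences inequality and a union bound over $j$ and a grid of $n$ values of $t$.

Now replace (2) by the following program. Choose weights in $[-1,1]$ and $\tilde\Gamma_j\ge0$ to maximize $\tilde\Gamma_j$, subject to

$$\tilde\Gamma_jb_j^2-A\varepsilon\le\frac1n\sum_ia_{ij}k_t(b^T\tilde Z_i)\le c_+b_j^2+A\varepsilon\qquad\text{for all }\|b\|_1\le B,\ t\le t_0.$$

On the event above, the weights $a_j^*(Z_i)/4$ are feasible with value $c_-\Gamma_j/8$. So $\tilde\Gamma_j\ge c_-\Gamma_j/8$.

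Let $\mu$ be the unit mass at $E_{t_0}^-$. Integrate the constraints against $G(t)\,dt$ and the law of $b$, and apply Hoeffding's inequality given the covariates. With probability $1-O(1/p)$, for some $c>0$ and all $j$,
$$c\Gamma_j\theta_j-A\varepsilon\le\xi_j\le A(\theta_j+\varepsilon).$$
With $r$ and $N$ as in Section 4, we get $|\xi|_{(r+1)}\lesssim\varepsilon$. Proposition 2.1 then gives $\Gamma_j\theta_j\lesssim\varepsilon$ for all $j\notin\hat M$. □

### A.3 Lower bounds

**Lemma A.3.** *(i) Let $j^*$ be uniform on a set of $p'\ge p/2$ indices, and let the data have law $P_{j^*}$. Suppose $\mathrm{KL}(P_j\|P_0)\le(\log p)/10$ for all $j$ and some $P_0$. For large $n$, any list of at most $n$ indices contains $j^*$ with probability at most $1/4$.*

*(ii) Let $\eta_i=b_i^T\tilde Z_i$, where the $b_i$ are independent copies of a vector $b$ that is independent of $Z$. Assume the bounds in (C1), and (C3). Suppose $b_j^2\le10\rho$, $Eb_j^2=5\rho$ and $\Gamma_j\ge63/256$. Supply a $\rho$-sure rule with uniform variables $V_i$ independent of everything else. Then it retains $j$ with probability tending to one, uniformly over such laws.*

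*Proof.* (i) If the data had law $P_0$ independently of $j^*$, the probability would be at most $n/p'$. By data processing, the actual probability is at most $\{(\log p)/10+\log2\}/\log(p'/n)$. Now use $p\ge n^2$.

(ii) Split $[0,1]$ into $n^3$ equal cells. Make the coefficient functions constant on each cell, with independent values distributed as $b$. Every realization gives a model in $\mathcal P$. Also $\theta_j/(5\rho)\to1$ in probability, so $\Gamma_j\theta_j\ge\rho$ with probability tending to one. Two subjects share a cell with probability at most $1/n$. Otherwise the data have the law described in the statement. □

Call a covariate *ternary* if it takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$.

**Proof of the lower bound in Theorem 3.1.** Take independent ternary covariates, so that $\Gamma_j=1/4$. Let $b_{j^*}=\pm(5\rho)^{1/2}$ with a uniform sign, and let all other coefficients vanish. Reveal both $T$ and $C$, and let $P_0$ correspond to $b=0$.

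When $Z_{j^*}\ne0$, the likelihood ratio of $T$ is the average of $\exp\{x-T(e^x-1)\}$ over $x=\pm(5\rho)^{1/2}$. By Taylor's formula it differs from $1$ by $O\{\rho(1+T)^2e^{T/4}\}$. Therefore $\mathrm{KL}(P_j\|P_0)\lesssim n\rho^2$. For $\rho=c_1\varepsilon$ with small $c_1$, the two parts of Lemma A.3 show that no rule is $\rho$-sure. □

For Theorem 3.3, fix $\ell\ge3$ and $0<h<B/4$, and put $B'=B-h$.

- In case (b), fix $\alpha'\in(h,\alpha)$. Build $\Omega$, $\Phi$ and $U$ from $\alpha'$ and the segment $[e^{-B'},e^{B'}]$. Put $W(t)=e^{\alpha't}$ on $\mathcal T=[0,\infty)$.
- In case (c), put $W=1$ on $\mathcal T=[0,\tau e^h]$.

**Lemma A.4.** *There is $\rho_0$ with $\rho_0\asymp\varepsilon^{U(-h)}$ in case (b), and $\rho_0=\exp(-A_1L/\log L)$ in case (c), where $A_1$ does not depend on $\ell$, such that the following holds for large $n$. For any $m_1,\dots,m_{\ell-1}\in[-\rho_0,\rho_0]$, there is a signed measure $D$ on $[-B',B']$, of total mass $0$ and total variation at most $1$, with*

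$$\int\eta^l\,dD=m_l\quad(1\le l<\ell),\qquad\Big|\int w^ie^{-wt}\,dD\Big|\le\varepsilon W(t)\quad(i=0,1;\ t\in\mathcal T).$$

*Proof.* On $C[-B',B']$, define the seminorm
$$\mathcal N(f)=\inf\{\|f-f_0-g\|_\infty+\varepsilon S\}.$$
The infimum is over constants $f_0$ and finite sums $g=\sum_mg_mw^{i_m}e^{-wt_m}$, with $i_m\in\{0,1\}$ and $t_m\in\mathcal T$. Here $S=\sum_m|g_m|W(t_m)$.

It suffices to show that $\mathcal N(P)\ge\rho_0$ for every $P=\sum_{l=1}^{\ell-1}p_l\eta^l$ with $\sum_l|p_l|=1$. Indeed, the functional $P\mapsto\sum_lp_lm_l$ then extends by Hahn–Banach to a functional dominated by $\mathcal N$. The measure representing this extension has all the stated properties.

Suppose that $\|P-f_0-g\|_\infty+\varepsilon S=\delta_1\le1$. Then $|f_0|\lesssim1+S$. Put
$$\mathcal F(w)=P(\log w)-f_0-g(w).$$
At $x<0$, the jump of $\mathcal F$ across the real axis is $2iP_1(\log|x|)$, where $P_1(y)=\mathrm{Im}\,P(y+i\pi)$. The real polynomial $P_1$ is nonzero.

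Let $\Pi(w)$ be the product of the factors $(w+e^y)/(1+e^y)$ over the real zeros $y$ of $P_1$, counted with multiplicity. Then $|\Pi(w)|\le(1+|w|)^\ell$, and $\Pi(x)P_1(\log|x|)$ has constant sign on $x<0$. Both $P_1$ and $\Pi$ range within compact families of nonzero polynomials. Hence

$$\int_{-h}^{-h/2}|\Pi(x)P_1(\log|x|)|\,dx\gtrsim1. \tag{8}$$

*Case (b).* Apply Cauchy's theorem to $\mathcal F\,\Pi\,\Phi^{-K}(w+\alpha'+1)^{-\ell-3}$ on $\Omega\setminus(-\alpha',0]$. On the closed half-plane $|g(w)|\le S(1+|w|)$, so the integrand is $O(|w|^{-2})$ at infinity. The logarithmic singularity at zero is integrable. There are three boundary contributions.

- The two sides of the segment contribute $O(\delta_1)$.
- The vertical line contributes $O\{(1+S)R^{-K}\}$.
- The slit contributes at least a constant times $R^{-KU(-h)}$ in absolute value. This follows from the constant sign, (8) and the monotonicity of $U$.

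Choosing $R^{-K}\asymp\varepsilon$ gives $\varepsilon^{U(-h)}\lesssim\delta_1+\varepsilon$. Since $U(-h)<1$, the claim follows.

*Case (c).* Let $\Phi$ now be the inverse Joukowski map from the complement of $[e^{-B'},e^{B'}]$ onto $|z|>1$. It is real with constant sign on the negative axis, and $|\Phi(w)|\asymp|w|$ for large $|w|$.

Integrate $\mathcal F\,\Pi\,\Phi^{-K}$ over the boundary of the disc $|w|<K$ with the segment and $(-K,0]$ removed. The segment contributes $O(\delta_1)$. Since $|g(w)|\le S(1+|w|)\exp(\tau e^h|w|)$, the circle contributes at most $(1+S)(A/K)^K$. By (8), the slit contributes at least a constant times $|\Phi(-h)|^{-K}$.

For $K=\lceil2L/\log L\rceil$ and large $n$, we have $(A/K)^K\le\varepsilon$. Thus $|\Phi(-h)|^{-K}\lesssim\delta_1+\varepsilon$, which proves the claim. □

**Proof of Theorem 3.3.** In case (b), choose $\alpha'$ close to $\alpha$, and then $h$ small, so that

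$$U(-h)<\kappa+\delta,\qquad 2\alpha'e^h+w_-e^{3h}<\gamma. \tag{9}$$

Let $C$ be exponential with rate $\gamma$. In case (c), take $h=B/5$, $c_5=2A_1$ and $C\equiv\tau$. In both cases $\rho=\rho_n=o(\rho_0)$ for every fixed $\ell$. We turn a $\rho$-sure rule into a test for noisy $\ell$-parity in dimension $m=\lfloor p/2\rfloor$.

*Step 1: a perturbation.* Let $\mathsf R$ be the uniform law on $\pm(10\rho)^{1/2}$, and put $D_0=(\mathsf R-\delta_{\{0\}})/2$, where $\delta_{\{0\}}$ is the unit mass at zero. Its moments are at most $5\rho$.

Fix a small $\nu>0$. Lemma A.4 gives a measure $D_1=\nu D$ with the same moments of orders $0,\dots,\ell-1$ as $D_0$. Define

$$f(y)=16B'\Big(-\frac\ell h\Big)^\ell\int\frac{(y-x)_+^{\ell-1}}{(\ell-1)!}\,(D_1-D_0)(dx).$$

Because the moments match, $f$ vanishes outside $[-B',B']$. It is Lipschitz, and $|f|\lesssim\nu+\rho$. So $|f|\le1/8$ for small $\nu$ and large $n$.

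Let $\mathsf F$ be the law of a sum of $\ell$ independent uniform variables on $[-h/\ell,h/\ell]$. For independent uniform signs $\sigma_l$, taking $\ell$ central differences gives

$$E\Big\{f\Big(\cdot-\frac h\ell\sum_l\sigma_l\Big)\prod_l\sigma_l\Big\}=\Big(-\frac h\ell\Big)^\ell\mathsf F*f^{(\ell)}=16B'\,\mathsf F*(D_1-D_0). \tag{10}$$

*Step 2: a Cox model containing a parity.* Fix $S$ with $|S|=\ell$, and put $\chi=\prod_{l\in S}x_l$. The first $m$ covariates form $x$. Choose $j^*$ uniformly among the other positions.

Let $\varsigma$ be a sign with $P(\varsigma\mid x)=(1+\varsigma\chi/8)/2$. Let $Z_{j^*}$ be $(1+\varsigma)/2$ times an independent uniform sign. The remaining covariates are independent and ternary. Then $\Gamma_{j^*}=63/256$.

Independently of $Z$, the coefficient vector has one of two equally likely types.

1. The coordinates $b_0\sim\mathsf F$ and $b_{j^*}\sim\mathsf R$ are independent.
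2. For $l\in S$, $b_l=h\sigma_l/\ell$. The pair $(\sigma,b_0)$ has density $1+f(b_0)\prod_l\sigma_l$ relative to the uniform law on $\{\pm1\}^\ell\times[-B',B']$.

Unlisted coordinates are zero. Thus $\|b\|_1\le B$, $Eb_{j^*}^2=5\rho$ and $s\le\ell+1$. By Lemma A.3(ii), the rule retains $j^*$ with probability tending to one.

*Step 3: simulation without $S$.* Put $\sigma_l'=\sigma_lx_l$, listed in increasing order of $l\in S$. Then
$$\eta=b_0+b_{j^*}Z_{j^*}+I(\text{type 2})\,\frac h\ell\sum_l\sigma_l'.$$
Let the reference law of $(\varsigma,\text{type},b_0,b_{j^*},\sigma')$ be the one obtained by making $\varsigma$ uniform and setting $f=0$. It does not depend on $S$ or $x$.

Write $\Psi=I(\text{type 2})f(b_0)\prod_l\sigma_l'$. Given $x$, the true density relative to the reference law is

$$(1+\varsigma\chi/8)(1+\chi\Psi)=1+\varsigma\Psi/8+\chi(\varsigma/8+\Psi).$$

Given a parity sample $(x,y)$, draw these variables from the density

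$$1+\varsigma\Psi/8+2y(\varsigma/8+\Psi). \tag{11}$$

It is nonnegative and integrates to one. Then generate the other covariates, $T$, $C$ and an irrelevant $V$, using the same $j^*$ for all $n$ samples.

Under the alternative, $E(2y\mid x)=\chi$, so the simulation reproduces Step 2 exactly. The function $f$ does not depend on $S$. It can be supplied as a table of size $O(n^2)$, at a total variation cost of $O(1/n)$.

*Step 4: the null.* Under the null, (11) averages to $1+\varsigma\Psi/8$, whatever $x$ is. All covariates are then independent, and $Z_{j^*}$ is ternary. The law of $\eta$ depends on the covariates only through $\varsigma$. By (10), its two conditional laws differ by

$$\mathsf F*D_0+\mathsf F*(D_1-D_0)=\mathsf F*D_1.$$

Since $\mathsf F$ is supported on $[-h,h]$, Lemma A.4 gives
$$\Big|\int w^ie^{-wt}\,d(\mathsf F*D_1)\Big|\le e^h\nu\varepsilon W(e^ht),\qquad i=0,1,\quad t\le\tau.$$

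The average of the two conditional laws gives mass bounded away from zero to $\{\eta\le-B+3h\}$. Under this average, therefore, $E(w^ie^{-wt})\gtrsim\exp(-w_-e^{3h}t)$.

In case (b), the densities of $X$ on $\{\Delta=1\}$ and $\{\Delta=0\}$ are $e^{-\gamma t}E(we^{-wt})$ and $\gamma e^{-\gamma t}E(e^{-wt})$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, the mutual information between $\varsigma$ and $(X,\Delta)$ is at most a constant times

$$\nu^2\varepsilon^2\int_0^\infty\exp\{(2\alpha'e^h+w_-e^{3h}-\gamma)t\}\,dt\lesssim\nu^2\varepsilon^2,$$

by (9). In case (c) the same bound holds, because the average density on $[0,\tau)$ and the atom at $\tau$ are bounded below.

Let $P_0$ keep these marginal laws but make the outcome independent of the covariates. Then $P_0$ does not depend on $j^*$, and $\mathrm{KL}(P_j\|P_0)\lesssim\nu^2\log p$. For small $\nu$, Lemma A.3(i) shows that the rule retains $j^*$ with probability at most $1/4$.

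The event $\{j^*\in\hat M\}$ therefore distinguishes the null from every alternative, with advantage at least $3/4-o(1)$. The running time is polynomial in $m$, with an exponent that does not depend on $\ell$. This contradicts (SP). □
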